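# Omitted Random Intercepts in Logistic Regression: Sharp Bounds and a Logarithmic Threshold for the Cluster Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logistic regression for $m$ clusters with a random intercept that is independent of the covariates and has an unknown distribution. The possible marginal logits have a convex closure. This gives sharp bounds on the spurious coefficients of a saturated fixed-effect fit, and on attenuation.

We then study cluster-level covariates, whose effects cannot be recovered by conditioning. Suppose that the clusters have size $b$, that the linear predictor has range at most $D<4\log(2+\sqrt5)\approx5.77$, and that the design is well conditioned, with $O(m^\theta)$ covariates for some $\theta<1/2$. The minimax error for one coefficient, over designs and intercept distributions, is then of exact order
$$m^{-1/2}+\sqrt b\,\tanh^{2b}(D/8).$$
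Uniform root-$m$ estimation is therefore impossible when $b\le(1-\epsilon)\log m/(4\log\coth(D/8))$. When $b$ exceeds the same quantity with $1+\epsilon$ in place of $1-\epsilon$, Bonferroni selection with a sandwich variance controls the expected number of spurious variables. In that range, if the intercept distribution has finite Fisher information, the coefficients can be estimated as accurately as if it were known. For larger $D$, logarithmic cluster size remains necessary and sufficient, but our constants do not match.

# Chapter 1. Background and Preliminaries

## 1.1 Background

The dissertation [S] asks whether leaving a random intercept out of a regression model brings unnecessary variables into it. In the linear model the coefficients are still estimated consistently, and the sandwich variance repairs Bonferroni selection. In the logistic model the estimator converges to a Kullback–Leibler minimizer $\beta^\star$, which differs from the true $\beta$. For normal intercepts, [S] approximates $\beta^\star$ when the variance is very small or very large. Its computations for moderate variances suggest that zero coefficients stay near zero.

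Two questions remain. How much can an omitted intercept imitate a fixed effect? And when can we make valid inference about $\beta$ itself, with many covariates, without knowing the distribution of the intercept?

The usual answers to the first question are the approximate attenuation formulas of Zeger, Liang and Albert [19] and of Neuhaus, Kalbfleisch and Hauck [15]. Wang and Louis [18] found special distributions for which attenuation is exactly proportional.

For covariates that vary within clusters, conditional likelihood answers the second question. For cluster-level covariates, such as the treatment in a cluster-randomized trial, conditioning removes the effect along with the intercept. The importance of the assumed intercept distribution has been debated; see Heagerty and Kurland [11] and McCulloch and Neuhaus [14]. Follmann and Lambert [10] and Butler and Louis [4] give conditions for identifiability and consistency.

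The closest quantitative results come from panel data. Likelihood methods there typically have bias of order $1/b$ [1], and Dhaene and Weidner [7] reduce the bias by approximate moment conditions. Chernozhukov et al. [5] and Davezies, D'Haultfœuille and Laage [6] obtain exponentially short identified intervals for average effects, the latter using Chebyshev polynomials. In that work the slopes are learned from variation within clusters, which is absent here. We know of no earlier sharp rate or threshold for cluster-level slopes.

We borrow several ideas. Theorem 2.1 is the classical exponential representation of Pick functions [2, 13] after a change of variables. Our estimator combines pairwise differencing [12] with polynomial moment conditions as in [6, 7]. The efficiency step follows the theory of adaptive estimation [3, 16].

## 1.2 Overview

Chapter 2 determines what a fixed-effect fit can report. Chapter 3 finds, for every finite design, the order of the changes in the fixed effects that a change of intercept distribution can conceal completely. Chapter 4 constructs an estimator whose bias attains this order in the least favorable design, and treats selection and efficiency. Appendix A constructs the polynomials on which the estimator depends.

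## 1.3 Notations

Let $F(t)=e^t/(1+e^t)$. Cluster $i\le m$ has a nonrandom size $n_i$ and a nonrandom covariate column $x_i\in\mathbb R^p$. Put $b=\min_i n_i$.

*The True Model.* The intercepts $u_i$ are iid with an unknown law $G$ on $\mathbb R$. Given the intercepts, the binary responses are independent, with
$$P(y_{ij}=1\mid u_i)=F(t_i+u_i),\qquad t_i=x_i'\beta. \tag{1.1}$$
A fixed intercept is absorbed in $G$.

*The Working Model.* This is ordinary logistic regression with an intercept, which ignores $u_i$.

Define the marginal probability and the marginal logit by
$$H(t)=EF(t+u),\qquad \varphi(t)=\log\frac{H(t)}{1-H(t)}.$$
The function $H$ is analytic in the strip $\Omega=\{|\operatorname{Im}t|<\pi\}$. Let $\rho(t)$ be the correlation of two responses in a cluster with linear predictor $t$. Since $F'=F(1-F)$,
$$\varphi'(t)=1-\rho(t). \tag{1.2}$$

The norm $\|\cdot\|$ is the Euclidean or operator norm. The positive constants $c,C$ may change from line to line and never depend on $m$ or $b$.

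## 1.4 Assumptions

These assumptions are used only in Chapter 4. The constants $D$, $K$ and $\theta<1/2$ are fixed and known.

**Assumption 1.1** The covariates satisfy $\sum_i x_i=0$, $\ \Sigma:=m^{-1}\sum_i x_ix_i'\ge K^{-1}I$, $\ \|x_i\|\le K\sqrt p$, and $m^{-1}\sum_i|v'x_i|^3\le K$ for all unit vectors $v$.

**Assumption 1.2** $p\le Km^\theta$.

**Assumption 1.3** $\max_{i,j}|t_i-t_j|\le D$.

**Assumption 1.4** With $z=\tanh(u/2)$, we have $\operatorname{var}z\ge1/K$ and $E(1-z^2)\ge1/K$.

**Remark:** Every nondegenerate $G$ satisfies Assumption 1.4 for some $K$. No moments or density are required.

# Chapter 2. The Fixed-Effect Working Model

## 2.1 The Marginal Logit

**Theorem 2.1** *For every $G$, the function $\varphi$ is analytic in $\Omega$, and $|\operatorname{Im}\varphi(t)|\le|\operatorname{Im}t|$. Under locally uniform convergence on $\mathbb R$, the closure of the set of all marginal logits is the convex set $\mathcal L$ of functions satisfying*
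$$\varphi'(t)=\int F'(t-s)\,\eta(s)\,ds \tag{2.1}$$
*for some measurable $\eta:\mathbb R\to[0,1]$.*

**Proof:** Let $\Psi=H/(1-H)$, regarded as a function of $w=e^t$. Then
$$\Psi(w)=\frac1{E(1+we^u)^{-1}}-1,\qquad \frac w{\Psi(w)}=\frac1{E(w+e^{-u})^{-1}}-w. \tag{2.2}$$
If $\operatorname{Im}w>0$, the first expression has positive imaginary part. The second has nonnegative imaginary part, because $|E(w+e^{-u})^{-1}|^2\le E|w+e^{-u}|^{-2}$. Hence $0<\arg\Psi(w)\le\arg w$, which proves the first assertion.

On $0<\operatorname{Im}t<\pi$, the function $\operatorname{Im}\varphi$ is bounded and harmonic. It vanishes on the real axis and has boundary values $\pi\eta$ on the upper edge, with $0\le\eta\le1$. The Poisson formula gives
$$\operatorname{Im}\varphi(t+iy)=\int\frac{\sin y}{2\{\cosh(t-s)+\cos y\}}\,\eta(s)\,ds .$$
Differentiation at $y=0$ yields (2.1).

Conversely, suppose $1-\eta$ is the indicator of finitely many separated bounded intervals $(\alpha_k,\gamma_k)$. A solution of (2.1) has odds
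$$\Psi(w)=Cw\prod_k\frac{w+e^{\gamma_k}}{w+e^{\alpha_k}}.$$
The zeros and poles interlace. So $1+\Psi$ has only simple negative zeros, and $\Psi'>0$ at each. Partial fractions give $(1+\Psi)^{-1}=\sum_l\pi_l/(1+we^{u_l})$ with $\pi_l>0$. Setting $w=0$ shows that $\sum_l\pi_l=1$. Thus this function is the marginal logit of a finitely supported $G$.

Such $\eta$ are weak-$*$ dense in the weak-$*$ compact set $\{0\le\eta\le1\}$. Since $F'$ is integrable, the closure is $\mathcal L$. □

## 2.2 Spurious Coefficients

Suppose that the covariates take finitely many values, with true linear predictors $t_1,\dots,t_J$, and that the working model is saturated. Its fitted logits converge to $\varphi(t_j)$, whatever the common cluster size. Each slope in $\beta^\star$ is therefore a contrast $\sum_j c_j\varphi(t_j)$ with $\sum_j c_j=0$. The true slope is $\sum_j c_jt_j$.

**Theorem 2.2** *Let $k(s)=\sum_j c_jF(t_j-s)$. As $G$ varies, the closure of the set of values of $\sum_j c_j\varphi(t_j)$ is*
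$$\Big[-\int k_-\,,\ \int k_+\Big].$$
*If the true slope is zero, the endpoints are $\pm\frac12\int|k|$. In particular, for two binary covariates with main effects $\beta_1,\beta_2$ and no interaction, the limiting fitted interaction satisfies the sharp bound*
$$|\beta_{12}^\star|\le2\log\frac{\cosh\{(|\beta_1|+|\beta_2|)/4\}}{\cosh\{(|\beta_1|-|\beta_2|)/4\}}. \tag{2.3}$$

**Proof:** The function $k$ is integrable, and $\int k=\sum_j c_jt_j$. By (2.1), the contrast equals $\int\eta k$. Optimizing over $0\le\eta\le1$ proves the first two claims.

For (2.3), recode the covariates so that $\beta_1,\beta_2>0$, and translate the smallest predictor to zero. Then $k=-q'$, where
$$q(s)=\int_0^{\beta_1}\!\!\int_0^{\beta_2}F'(x+y-s)\,dy\,dx.$$
This function is log-concave and symmetric about $(\beta_1+\beta_2)/2$. Hence $\frac12\int|k|$ is its value at that point, which is the right side of (2.3). □

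**Remark:** For $\beta_1=\beta_2=2$ the bound is $0.87$. For normal intercepts with small variance $\sigma^2$, Taylor expansion gives $\beta_{12}^\star=-\sigma^2k(0)+O(\sigma^4)$. Thus spurious coefficients can occur even when the link is correct and the intercept is normal.

## 2.3 Attenuation

Take two predictors $t_0<t_1$. Write $\beta=t_1-t_0$, $d=\varphi(t_1)-\varphi(t_0)$ and $\rho_j=\rho(t_j)$. The next result replaces the approximation $d\approx(1-\rho)\beta$ of [15] by exact bounds.

**Theorem 2.3** *For fixed $\beta$, the closure of the set of attainable $(d,\rho_0,\rho_1)$ is the subset of $[0,\beta]\times[0,1]^2$ on which*
$$\sinh\frac d2\le\sqrt{(1-\rho_0)(1-\rho_1)}\,\sinh\frac\beta2,\qquad \sinh\frac{\beta-d}2\le\sqrt{\rho_0\rho_1}\,\sinh\frac\beta2. \tag{2.4}$$

**Proof:** Let $f$ be analytic off $(-\infty,0]$, real on $(0,\infty)$, and have nonnegative imaginary part in the upper half-plane. Löwner's inequality [8] states that, for $w_0,w_1>0$,
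$$\{f(w_1)-f(w_0)\}^2\le f'(w_0)f'(w_1)(w_1-w_0)^2.$$
Applying this to both functions in (2.2) and using (1.2) gives (2.4).

For the converse, if some $\rho_j$ is $0$ or $1$, then (2.4) forces one of the points given by $\eta\equiv1$ and $\eta\equiv0$. So let $0<\rho_j<1$, and suppose first that the left inequality is an equality. Put $\lambda=\sinh(d/2)/\sinh(\beta/2)$, and write $1-\rho_0=\lambda e^\kappa$ and $1-\rho_1=\lambda e^{-\kappa}$. The identity
$$\sinh^2(x-y)=\sinh^2x+\sinh^2y-2\sinh x\sinh y\cosh(x-y)$$
turns the right inequality into $|\kappa|\le(\beta-d)/2$.

Translate so that $t_1=-t_0=\beta/2$, and define a Möbius map $\Psi$ by
$$\frac{\Psi-e^{-d/2}}{e^{d/2}-\Psi}=e^{\kappa+(\beta-d)/2}\,\frac{w-e^{-\beta/2}}{e^{\beta/2}-w}.$$
Then $\log\Psi(e^t)$ has the required increment and derivatives. The bound on $\kappa$ says that $\Psi^{-1}$ maps $[-\infty,0]$ into itself. So $\Psi$ is positive and increasing on $(0,\infty)$, and $\log\Psi(e^t)$ satisfies (2.1) with $\eta$ the indicator of an interval.

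Replacing $\eta$ by $1-\eta$ handles equality in the right inequality. Any other point of (2.4) lies between two points of these kinds, obtained by raising and lowering $d$. Convexity of $\mathcal L$ completes the proof. □

# Chapter 3. Identification from Clusters of Size $b$

The working model uses only the mean response of a cluster. We now ask how much the whole distribution reveals.

## 3.1 Notations and Definitions

The derivative $F^{(k-1)}$ is a polynomial in $F$ of exact degree $k$ with no constant term. The law of a cluster of size $b$ is equivalent to the moments $EF(t+u)^k$ for $k\le b$. It is therefore equivalent to
$$H(t),\ H'(t),\ \dots,\ H^{(b-1)}(t). \tag{3.1}$$

Fix $G$ and $t_1<\dots<t_J$, with $J\ge2$.

**Definition 3.1** A vector $\delta\in\mathbb R^J$ is *$b$-compatible* if there is a law $\tilde G$ such that, for every $j$, a cluster of size $b$ has the same distribution under $(t_j+\delta_j,\tilde G)$ as under $(t_j,G)$.

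Put
$$B(t)=\prod_{j=1}^J\tanh\frac{t-t_j}4,\qquad r_j=\max_{t_j\le t\le t_{j+1}}|B(t)|<1.$$

The map $\omega=\tanh(t/4)$ takes $\Omega$ onto the unit disc and makes $B$ a Blaschke product of degree $J$. Such a product has $J-1$ critical points in the disc and none on the circle. By Rolle's theorem these are simple, with one point $\xi_j$ in each interval $(t_j,t_{j+1})$.

From $\xi_j$, follow the two conjugate curves on which $B$ is real and $|B|$ increases. They cannot return to the real axis. Indeed, that could happen only at a critical point, and $|B|$ decreases toward a critical point along such curves. They therefore reach the edges of $\Omega$, forming a bounded arc $\Gamma_j$. Distinct arcs are disjoint.

For $\max_jr_j<\lambda<1$, the arcs cut the Jordan domain $\mathcal D=\{|B|<\lambda\}$ into pieces $\mathcal D_1,\dots,\mathcal D_J$, with $t_j\in\mathcal D_j$. Laplace's method gives
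$$\int_{\Gamma_j}|B|^{-b}\,|dt|\asymp b^{-1/2}r_j^{-b}, \tag{3.2}$$
and the part outside any neighborhood of $\xi_j$ is exponentially smaller.

## 3.2 The Compatible Set

**Theorem 3.1** *(a) For every $G$ there is a constant $C$ such that, for all large $b$, every $b$-compatible vector satisfies*
$$|\delta_{j+1}-\delta_j|\le C\sqrt b\,r_j^{\,b}\qquad(1\le j<J).$$

*(b) Suppose $G$ has a density $g$ with*
$$\int e^{-|u|/2}\log\min\{g(u),1\}\,du>-\infty, \tag{3.3}$$
*as every normal law does. For each $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $b$, every vector with $\sum_j\delta_j=0$ and*
$$|\delta_{j+1}-\delta_j|\le c\sqrt b\,r_j^{\,b}\qquad(1\le j<J)$$
*is $b$-compatible. The density of $\tilde G$ can be taken between $(1-\epsilon)g$ and $(1+\epsilon)g$.*

**Proof:** Write $\gamma_j=\delta_{j+1}-\delta_j$.

*(a)* Let $f=\tanh(\varphi/4)$, and define $\tilde f$ from $\tilde G$ in the same way. By Theorem 2.1 both are bounded by one on $\Omega$. By (3.1), $\tilde f(\cdot+\delta_j)-f$ vanishes to order $b$ at $t_j$. The Schwarz lemma gives
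$$|\tilde f(t+\delta_j)-f(t)|\le2\,|\tanh\{(t-t_j)/4\}|^b .$$
Translate $\tilde G$ so that $\delta_1=0$. Then $\tilde f\to f$ locally uniformly as $b\to\infty$. Since $\tilde f(t_j+\delta_j)=f(t_j)$ and both functions are strictly increasing on $\mathbb R$, also $\delta_j\to0$. Both limits are uniform over compatible pairs.

Take $\lambda=1-1/b$, and let $q$ be a fixed polynomial in $\omega$. Equality of the residues at each $t_j$ gives
$$\sum_j\oint_{\partial\mathcal D_j}\tilde f(t+\delta_j)\,B^{-b}q\,d\omega=\oint_{\partial\mathcal D}f\,B^{-b}q\,d\omega.$$
On $\partial\mathcal D$ we have $|B|^{-b}\le4$, and this curve has bounded length in the variable $\omega$. Consequently
$$\sum_{j<J}\int_{\Gamma_j\cap\mathcal D}\{\tilde f(t+\delta_{j+1})-\tilde f(t+\delta_j)\}\,B^{-b}q\,d\omega=O(1).$$

The expression in braces is $\gamma_j$ times a function that tends to $f'$ locally uniformly. That function is $O(b)$ on $\Gamma_j\cap\mathcal D$ by Cauchy's estimate, since this arc stays at distance at least $c/b$ from the edges of $\Omega$. Laplace's method now gives
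$$\sum_{j<J}\{c_jq(\omega(\xi_j))+o(1)\}\,\frac{\gamma_j}{\sqrt b\,B(\xi_j)^b}=O(1),$$
with constants $c_j\ne0$. For each $j$, choose $q$ equal to one at $\omega(\xi_j)$ and zero at the other critical points. The matrix of the resulting linear system tends to an invertible diagonal matrix. This proves (a).

*(b)* Harmonic measure on the edges of $\Omega$, seen from $0$, has density proportional to $\operatorname{sech}(x/2)$. So (3.3) provides a bounded outer function with modulus $\min\{g(-x),1\}$ at $x\pm i\pi$; see [9]. Multiply it by $\operatorname{sech}(t/4)$ and call the result $\Theta$. This function has no zeros, can be taken real on $\mathbb R$, and satisfies
$$|\Theta(t)|\le Ce^{-|\operatorname{Re}t|/4},\qquad|\Theta(x\pm i\pi)|\le Cg(-x)\quad\text{a.e.}$$

Let $\tilde B$ be the product $B$ with its zeros moved to $t_j+\delta_j$, and put
$$h_j(t)=\frac{H(t-\delta_j)-H(t)}{\Theta(t)}.$$
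Let $Q$ be the sum over $j$ of the principal parts, in the variable $\omega$, of $h_j\tilde B^{-b}$ at $t_j+\delta_j$. Then $\tilde B^bQ$ is analytic on the closed disc. The function $\psi=\Theta\tilde B^bQ$ is real on $\mathbb R$ and satisfies
$$H(t)+\psi(t)=H(t-\delta_j)+O\big((t-t_j-\delta_j)^b\big)\quad\text{near }t_j+\delta_j. \tag{3.4}$$

To bound $\psi$, fix $\lambda\in(\max_jr_j,1)$. For $|\omega_0|=1$,
$$Q(\omega_0)=\frac1{2\pi i}\sum_j\oint_{\partial\mathcal D_j}\frac{h_j\tilde B^{-b}}{\omega_0-\omega}\,d\omega .$$
The $\delta_j$ are exponentially small, so $(\tilde B/B)^b\to1$ uniformly on these contours. On $\Gamma_j$, the two adjacent integrals combine into one containing $h_j-h_{j+1}=O(|\gamma_j|)$. By (3.2),
$$|Q(\omega_0)|\le C\sum_j|\gamma_j|\,b^{-1/2}r_j^{-b}+C\lambda^{-b}\max_j|\delta_j|\le Cc.$$
The maximum principle gives $|\psi|\le Cc\,|\Theta|$ in $\Omega$.

For real $t$, the kernel $s\mapsto(1-e^{s-t})^{-1}$ has one pole in $\Omega$, with residue $-1$. It equals $F(t-x)$ at $s=x\pm i\pi$. Apply Cauchy's formula on narrower strips and pass to the limit by dominated convergence:
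$$\psi(t)=\int F(t+u)\,\nu(u)\,du,\qquad \nu(u)=\pi^{-1}\operatorname{Im}\psi(-u+i\pi).$$
Letting $t\to\infty$ shows that $\int\nu=0$. For small $c$ we also have $|\nu|\le\epsilon g$. So $g+\nu$ is a probability density whose marginal probability is $H+\psi$. By (3.1) and (3.4), it makes $\delta$ compatible. □

**Remark:** Under (3.3), the order $\sqrt b\,r_j^b$ depends only on the design. For two groups whose predictors differ by $D$, we have $r_1=\tanh^2(D/8)$.

**Corollary 3.1** *Consider two binary cluster-level covariates with four distinct cell predictors, no interaction and a normal intercept. Put $r=\min_jr_j$. There is $c>0$ such that, for every cluster size $b$, some model with interaction $c\sqrt b\,r^b$ gives exactly the same distribution of the data.*

**Proof:** For large $b$, apply Theorem 3.1(b), absorbing a common shift of the $\delta_j$ in $\tilde G$. Compatibility for one cluster size implies compatibility for all smaller sizes, so decreasing $c$ covers the remaining $b$. □

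Thus, with bounded cluster sizes, no rule can be consistent both for excluding a spurious interaction and for retaining a real one. If $b\le(1-\epsilon)\log m/(2\log(1/r))$, the concealed interaction is still at least $cm^{-(1-\epsilon)/2}$.

# Chapter 4. Estimation and Model Selection

Put $D_0=4\log(2+\sqrt5)$ and
$$\varepsilon_b=\begin{cases}\sqrt b\,\tanh^{2b}(D/8),&D<D_0,\\ \tanh^b(D/4),&D\ge D_0.\end{cases}$$

## 4.1 The Estimating Equations

We compare two clusters by moving each to the midpoint of their linear predictors. Define
$$M(y,\Delta)=\frac{y+\tanh(\Delta/4)}{1+y\tanh(\Delta/4)},\qquad\text{so that}\qquad M\Big(\tanh\frac\tau2,\Delta\Big)=\tanh\frac{\tau+\Delta/2}2.$$
If $\Delta=t_j-t_i$, moving cluster $i$ by $\Delta/2$ and cluster $j$ by $-\Delta/2$ gives identically distributed logits. Only polynomials in the success probability have unbiased estimators, so we need a polynomial version of this operation.

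**Lemma 4.1** *Fix $k\ge1$. There are $D'>D$ and $\varrho>1$ such that, for large $b$, there are real polynomials $P_k(\cdot,\Delta)$ of degree at most $b$, smooth in $\Delta\in[-D',D']$, with two properties.*

1. *The difference $P_k-M^k$ and its first two $\Delta$-derivatives tend to zero as $b\to\infty$, uniformly for complex $|y|\le\varrho$ and $|\Delta|\le D'$.*
2. *For all real $\tau$ and $|\Delta|\le D$,*
$$\Big|P_k\Big(\tanh\frac\tau2,\Delta\Big)-P_k\Big(\tanh\frac{\tau+\Delta}2,-\Delta\Big)\Big|\le Cb^{2k-2}\varepsilon_b.$$

The proof is in Appendix A.

Let $Y_{i,l}$ be the average of $\prod_{j\in S}(2y_{ij}-1)$ over the $l$-element subsets $S$ of cluster $i$, and put $Y_i=Y_{i,1}$. For $l\le b$,
$$E(Y_{i,l}\mid u_i)=\tanh^l\frac{t_i+u_i}2,\qquad|Y_{i,l}|\le1,\qquad|Y_{i,l}-Y_i^l|\le l^2/b.$$
The last bound compares sampling with and without replacement.

For $|\Delta|\le D$, obtain $Z_{ik}(\Delta)$ from $P_k(y,\Delta)$ by replacing each $y^l$ with $Y_{i,l}$. With a fixed smooth cutoff, let it pass into $M(Y_i,\Delta)^k$ for $|\Delta|\ge D'$. By Cauchy's estimates, the $l$th Taylor coefficients of $M^k$ and $P_k-M^k$ are $O(\varrho^{-l})$ and $o(1)\varrho^{-l}$ respectively, and so are their first two $\Delta$-derivatives. Therefore, uniformly over all possible data,
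$$\|Z_{ik}-M(Y_i,\cdot)^k\|_{C^2(\mathbb R)}\to0\qquad(b\to\infty). \tag{4.1}$$
Since $u_i$ and $u_j$ have the same law, Lemma 4.1 also gives
$$|EZ_{ik}(t_j-t_i)-EZ_{jk}(t_i-t_j)|\le Cb^{2k-2}\varepsilon_b. \tag{4.2}$$

Write $Z_i=Z_{i1}$ and $x_{ji}=x_j-x_i$. The assumptions imply $\|\beta\|\le D\sqrt K$. Define $\hat\beta$ as a minimizer, over $\|\gamma\|\le D\sqrt K+1$, of
$$L(\gamma)=\frac1{m^2}\sum_{i,j}\int_0^{x_{ji}'\gamma}Z_i(\Delta)\,d\Delta .$$
With $\hat A=\nabla^2L$, the sandwich variance for a direction $v$ is
$$\hat s_v^2=\frac1m\sum_i\{v'\hat A(\hat\beta)^{-1}\hat\zeta_i\}^2,\qquad \hat\zeta_i=\frac1m\sum_jx_{ji}\{Z_i(x_{ji}'\hat\beta)-Z_j(-x_{ji}'\hat\beta)\}.$$

## 4.2 Asymptotic Normality and Bonferroni Selection

**Theorem 4.1** *Under Assumptions 1.1–1.4, the following statements hold uniformly over models and unit vectors $v$ as $m\to\infty$.*

*(a) There is $b_0$ such that, whenever $b\ge b_0$,*
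$$v'(\hat\beta-\beta)=O_p(m^{-1/2}+\varepsilon_b).$$

*(b) Suppose that*
$$\varepsilon_b=O(m^{-1/2-c})\quad\text{for some }c>0. \tag{4.3}$$
*Then $\sqrt m\,v'(\hat\beta-\beta)/\hat s_v\to N(0,1)$.*

*(c) Under (4.3), fix $\alpha\in(0,1)$ and select variable $k$ when*
$$\sqrt m\,|\hat\beta_k|/\hat s_{e_k}>\Phi^{-1}(1-\alpha/(2p)),$$
*where $e_k$ is the $k$th coordinate vector. The expected number of selected variables with $\beta_k=0$ is at most $\alpha+o(1)$. With probability tending to one, every variable with $|\beta_k|\ge C\sqrt{\log m/m}$ is selected.*

**Proof:** We use Hoeffding's inequality in Euclidean space [17]. For independent centered vectors with $\|X_i\|\le c_i$, it states that
$$P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$
For each fixed $v$, the random bounds below hold with probability $1-O(m^{-2})$. Put $a_m=\sqrt{p\log m/m}$.

*Step 1: convexity.* For $|y|\le1$ we have $\partial_\Delta M(y,\Delta)\ge\frac14e^{-|\Delta|/2}(1-y^2)$. Also $m^{-1}\sum_jx_{ji}x_{ji}'\ge\Sigma$ for every $i$. Discard the pairs with $|x_{ji}'\gamma|>T$, and bound their contribution by the third-moment assumption. By (4.1), uniformly on the ball,
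$$\lambda_{\min}(\hat A(\gamma))\ge\frac{e^{-T/2}}4\Big\{\frac1{Km}\sum_i(1-Y_i^2)-\frac CT\Big\}-o(1),$$
where $o(1)$ refers to $b\to\infty$. Since $|t_i|\le D$, we have $E(1-Y_i^2)\ge e^{-D}/(2K)$. Choose $T$ and then $b_0$ large. It follows that $\hat A\ge cI$ on the ball.

The matrix $\hat A$ is also bounded and Lipschitz in operator norm, by (4.1) and Hölder's inequality. Hence $A=E\hat A(\beta)$ lies between $cI$ and $CI$.

*Step 2: expansion.* The gradient at the true value is an average of independent terms:
$$U=\nabla L(\beta)=\frac1m\sum_i\zeta_i,\qquad\zeta_i=\frac1m\sum_jx_{ji}Z_i(t_j-t_i).$$
Pairing $(i,j)$ with $(j,i)$ and using (4.2) gives $\|EU\|\le C\varepsilon_b$. Hoeffding's inequality gives $\|U-EU\|\le Ca_m$. Therefore
$$\|\hat\beta-\beta\|\le C(a_m+\varepsilon_b),$$
and $\hat\beta$ is an interior point of the ball.

Let $w=A^{-1}v$. The $i$th term of the average $\hat A(\beta)w$ has norm at most $C\sqrt p\,(1+|w'x_i|)$. So $\|(\hat A(\beta)-A)w\|\le Ca_m$. Expanding $w'\nabla L(\hat\beta)=0$ yields
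$$v'(\hat\beta-\beta)=-\frac1m\sum_iw'(\zeta_i-E\zeta_i)+O(\varepsilon_b+a_m^2). \tag{4.4}$$
Here $a_m^2=O(m^{-1/2-c})$ and $|w'\zeta_i|\le C(1+|w'x_i|)$. This proves (a). From now on assume (4.3).

*Step 3: nondegeneracy.* Put $s_v^2=m^{-1}\sum_i\operatorname{var}(w'\zeta_i)$ and $z_i=\tanh(u_i/2)$. By Lemma 4.1,
$$\operatorname{cov}\{Z_i(t_j-t_i),z_i\}=c_{ij}+o(1),\qquad c_{ij}=\operatorname{cov}\{M(z,t_i+t_j),z\}.$$
These numbers are symmetric in $i,j$. They are at least $e^{-D}/K$, because $\partial_yM(y,t_i+t_j)\ge e^{-D}$ on $[-1,1]$. Hence
$$-\frac1m\sum_i(w'x_i)\operatorname{cov}(w'\zeta_i,z_i)=\frac1{2m^2}\sum_{i,j}(w'x_{ji})^2c_{ij}+o(1)\ge c .$$
The Cauchy–Schwarz inequality gives $s_v\ge c$. By the Berry–Esseen theorem, the standardized sum in (4.4) is within $Cm^{-1/2}$ of $N(0,1)$ in Kolmogorov distance.

*Step 4: the sandwich.* Replacing $\hat\beta$ by $\beta$ changes $w'\hat\zeta_i$ by at most $C(1+|w'x_i|)\sqrt p\,a_m$. After this replacement, the average involving the $Z_j$ is within
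$$C(1+|w'x_i|)\big(\sqrt{\log m/m}+\varepsilon_b\big)$$
of $w'E\zeta_i$, simultaneously for all $i$. This follows from Hoeffding's inequality and (4.2).

Replacing $w$ by $\hat A(\hat\beta)^{-1}v$ changes the root mean square of the $w'\hat\zeta_i$ by $O(a_m)$. Finally, $m^{-1}\sum_i(1+|w'x_i|)^4\le C\sqrt p$, so Hoeffding's inequality also applies to the average of $\{w'(\zeta_i-E\zeta_i)\}^2$. Together these estimates give $\hat s_v/s_v=1+O(m^{-c})$, which proves (b).

*Step 5: selection.* The Bonferroni threshold is $O(\sqrt{\log m})$. Errors of order $m^{-c}$ therefore change its normal tail probability by a factor $1+o(1)$. A null variable is selected with probability at most
$$(\alpha/p)(1+o(1))+Cm^{-1/2}.$$
Summation proves the first part of (c), since $p=o(\sqrt m)$. Hoeffding's inequality in (4.4) gives $\max_k|\hat\beta_k-\beta_k|\le C\sqrt{\log m/m}$ with probability tending to one. This proves the second part. □

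## 4.3 Efficiency

Suppose $G$ has an absolutely continuous density $g$. Put $\ell=-g'/g$ and $\mathcal I=E\ell(u)^2$. If $G$ were known and the latent logits $x_i'\beta+u_i$ were observed, the information matrix would be $m\mathcal I\Sigma$. The corresponding variance can be attained from the binary data with $G$ unknown.

**Theorem 4.2** *Under Assumptions 1.1–1.4 and (4.3), there is an estimator $\check\beta$, constructed without knowledge of $G$, with the following property. For every fixed $G$ with $\mathcal I<\infty$ and every sequence of unit vectors $v$,*
$$\Big(\frac{m\,\mathcal I}{v'\Sigma^{-1}v}\Big)^{1/2}v'(\check\beta-\beta)\to N(0,1).$$

**Proof:** *Step 1: estimating the score.* Fix a large integer $N$. For $\vartheta\in\mathbb R^N$, let $h_\vartheta=\sum_{k=1}^N\vartheta_kz^k$, where $z=\tanh(u/2)$. A dot denotes differentiation in $u$. Let $\vartheta_N$ minimize
$$\operatorname{var}h_\vartheta-2E\dot h_\vartheta+\|\vartheta\|^2/N, \tag{4.5}$$
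and write $h_N=h_{\vartheta_N}$.

Integration by parts gives $E\dot h=E(h\ell)$. So (4.5) equals $E(h_\vartheta-Eh_\vartheta-\ell)^2-\mathcal I+\|\vartheta\|^2/N$. Polynomials in $z$ are dense in $L^2(G)$, and hence
$$h_N-Eh_N\to\ell\ \text{ in }L^2(G),\qquad E\dot h_N\to\mathcal I. \tag{4.6}$$
The minimum of (4.5) is $-E\dot h_N$. Comparison with multiples of $z$ shows that $E\dot h_N\ge c$, uniformly under Assumption 1.4.

For fixed $N$, the vector $\vartheta_N$ is a bounded Lipschitz function of finitely many moments of $z$. Put $\hat z_i=M(Y_i,-2t_i)$, so that $E(\hat z_i-z_i)^2\le C/b$. Using the sample moments of the $\hat z_i$, with $x_i'\hat\beta$ in place of $t_i$, gives a consistent estimator $\hat\vartheta$ of $\vartheta_N$.

*Step 2: a one-step correction.* Observe that
$$\hat z_i=M\big(M(Y_i,t_j-t_i),\,-t_i-t_j\big).$$
Expand $y\mapsto h_\vartheta(M(y,-t_i-t_j))$ in powers of $y$ and truncate at degree $N'$. Replace $y^k$ by $Z_{ik}(t_j-t_i)$ for $k\ge1$, and call the result $h_{ij}$.

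The series and its derivatives converge geometrically for $|y|\le1$ and $|t_i|,|t_j|\le D+1$. By (4.1), we can fix $N'=N'(N)$ so that, for large $m$, the difference $h_{ij}-h_\vartheta(\hat z_i)$ and its first derivatives in $(t_i,t_j)$ are at most $1/N$. This holds for all $\vartheta$ in the relevant bounded set. The second derivatives are bounded.

Regard $h_{ij}$ as a function of a trial coefficient vector through $t_i$ and $t_j$. Set
$$W=\frac1{m^2}\sum_{i,j}(x_i-x_j)h_{ij},\qquad \check\beta=\hat\beta-\{\nabla W(\hat\beta)\}^{-1}W(\hat\beta),$$
with $\vartheta=\hat\vartheta$. Since $\max_i|x_i'(\hat\beta-\beta)|=o_p(1)$, the preceding bounds apply on the segment from $\beta$ to $\hat\beta$.

*Step 3: expansion.* First let $\vartheta$ be nonrandom and close to $\vartheta_N$. The coefficients defining $h_{ij}$ are symmetric in $i,j$. So (4.2) and (4.3) give $\|EW(\beta)\|=o(m^{-1/2})$. Since $\sum_jx_j=0$,
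$$E\nabla W(\beta)=-(E\dot h_\vartheta)\,\Sigma+O(1/N)+o(1)$$
in operator norm. The random part of $\nabla W(\beta)$ has Frobenius norm $O_p(p/\sqrt m)$, and $\nabla W$ is Lipschitz. Thus $\nabla W(\hat\beta)$ has a bounded inverse with probability tending to one.

With $w'=v'\{E\nabla W(\beta)\}^{-1}$, the estimates used for (4.4) give
$$\sqrt m\,v'(\check\beta-\beta)=-\sqrt m\,w'\{W(\beta)-EW(\beta)\}+o_p(1). \tag{4.7}$$
The remainder bound is uniform in $\vartheta$, by Hoeffding's inequality on a net of polynomial size. The leading term has sub-Gaussian increments of scale $O(\|\vartheta-\vartheta'\|)$ in the $N$-dimensional parameter. It is therefore stochastically equicontinuous, and we may replace $\hat\vartheta$ by $\vartheta_N$.

By Step 2, the leading term in (4.7) then differs in $L^2$ from
$$\frac1{\sqrt m}\sum_iv'\Sigma^{-1}x_i\,\frac{h_N(z_i)-Eh_N}{E\dot h_N}$$
by at most $C\{1+(\operatorname{var}h_N)^{1/2}\}/N+o(1)$.

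For fixed $N$, all remainders are uniform under the assumptions. We may therefore let $N$ grow slowly with $m$, at a rate that does not depend on $G$. By (4.6),
$$\sqrt m\,v'(\check\beta-\beta)=\frac1{\mathcal I\sqrt m}\sum_iv'\Sigma^{-1}x_i\,\ell(u_i)+o_p(1).$$
Since $\max_i\|x_i\|^2/m\to0$, the Lindeberg theorem completes the proof. □

## 4.4 The Critical Cluster Size

**Theorem 4.3** *Let $D>0$ and let $K$ be sufficiently large. Take any design satisfying Assumption 1.1 whose first covariate has values $\pm\frac12$, and let all clusters have size $b$. For all large $m$ and all $b$, every estimator $T$ satisfies*
$$\sup_{\beta,G}P\Big(|T-\beta_1|\ge c\big\{m^{-1/2}+\sqrt b\,\tanh^{2b}(D/8)\big\}\Big)\ge\frac13,$$
*where the supremum is over Assumptions 1.3 and 1.4.*

**Proof:** Start with $\beta=(D,0,\dots,0)'$ and $G=N(0,1)$. Theorem 3.1(b), with $J=2$ and $\epsilon=\frac12$, gives an admissible model with
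$$\beta_1=D-c\sqrt b\,\tanh^{2b}(D/8)$$
and exactly the same distribution of the data. Small $b$ are covered as in Corollary 3.1.

Next keep $G$ and take $\beta_1=D-m^{-1/2}$. The Kullback–Leibler divergence from the first model is $1/8$ for the latent logits, and no larger for the data. So the total variation distance is at most $1/4$.

Compare the first model with whichever alternative has its $\beta_1$ farther from $D$. Under one of these two models, $T$ misses by at least half the separation with probability at least $3/8$. □

**Corollary 4.1** *Let $D<D_0$, let $K$ be sufficiently large, and let all clusters have size $b$. Over Assumptions 1.1–1.4, the minimax rate in probability for one coefficient is $m^{-1/2}+\sqrt b\tanh^{2b}(D/8)$. Uniform root-$m$ estimation is possible if and only if*
$$b\ \ge\ \frac{\log m+\log\log m}{4\log\coth(D/8)}-O(1).$$

**Proof:** Combine Theorems 4.1(a) and 4.3. For $b<b_0$ the rate is constant, and the estimator zero attains it. The last statement follows by solving $m\varepsilon_b^2=O(1)$. □

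## 4.5 Conclusions

Larger clusters do not remove the distortion of a fixed-effect logistic fit. The distortion that no method can remove, however, decreases geometrically with the cluster size. For $D=2$, each additional observation per cluster asymptotically multiplies it by about $0.06$, and the critical size is asymptotically about $0.18\log m$. Once $b$ exceeds the critical size by a fixed factor, the Bonferroni guarantee obtained in [S] for linear models holds for the true logistic coefficients.

The threshold is a worst case over designs, and richer designs may need smaller clusters. For $D\ge D_0$, our results place the coefficient of $\log m$ between $1/\{4\log\coth(D/8)\}$ and $1/\{2\log\coth(D/4)\}$. We have not determined it in that range.

# Appendix A. Approximation Results

**Proof of Lemma 4.1:** Put $a=\tanh(\Delta/4)$.

*Taylor polynomials.* The coefficient of $y^l$ in $M^k$ is $O(l^{k-1}|a|^{l-k})$ for $l\ge k$. Truncation at degree $b$ therefore gives property 1. The untruncated functions agree exactly in property 2, so the truncated ones differ by $O(b^{k-1}\tanh^b(D/4))$. This settles the case $D\ge D_0$.

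Now let $D<D'<D_0$. The same construction suffices for $|\Delta|\le2\Delta_0$, where $\Delta_0>0$ is chosen with $\tanh(\Delta_0/2)\le\tanh^2(D/8)$. We give a second construction for $\Delta_0\le|\Delta|\le D'$. An even smooth partition of unity joins the two and preserves both properties.

*A rational Chebyshev function.* Take $\Delta>0$ and $n=b-k+1$. With $T_n$ the Chebyshev polynomial, define
$$R(s)=T_n(X(s)),\qquad X(s)=\frac{2(1-a^2)}{s^2-a^2}-1.$$
Let $R_+$ be the principal part of $R$ at $s=a$. Since $R$ is even,
$$R(s)-R(\infty)=R_+(s)+R_+(-s). \tag{A.1}$$
For real $|s|\ge1$ we have $|X(s)|\le1$, so the left side is bounded. We show that $R_+$ itself is exponentially large and nearly proportional to $1/s$.

Write $T_n(X)=(\Lambda^n+\Lambda^{-n})/2$, where $X=(\Lambda+\Lambda^{-1})/2$ and $|\Lambda|\ge1$. The modulus $|\Lambda|$ is an increasing function of
$$e(s)=\frac{|X-1|+|X+1|}2=\frac{|1-s^2|+1-a^2}{|s^2-a^2|}.$$
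At $s=0$,
$$e(0)=\frac{2-a^2}{a^2},\qquad|\Lambda(0)|=\coth^2(\Delta/8).$$
On $|s|=1$ we have $|s^2-a^2|^2=(1-a^2)^2+a^2|1-s^2|^2$. The Cauchy–Schwarz inequality gives $e(s)\le\sqrt{1+a^{-2}}$ there. This bound is smaller than $e(0)$ exactly when $a^2<4/5$, that is, when $\Delta<D_0$. By continuity, there is $\lambda\in(\tanh(D'/4),1)$ such that
$$|\Lambda(s)|\le(1-c)\,|\Lambda(0)|\qquad\text{on }|s|=\lambda, \tag{A.2}$$
uniformly for $\Delta_0\le\Delta\le D'$.

Integrate around the right half of the disc of radius $\lambda$. For $|s|\ge\lambda'$, where $\lambda<\lambda'<1$, (A.2) gives
$$R_+(s)=-\frac1{2\pi}\int_{-\lambda}^{\lambda}\frac{R(ix)}{s-ix}\,dx+O\big((1-c)^n|\Lambda(0)|^n\big).$$
Here $\Lambda(ix)$ is an analytic function of $x^2$, and $\log|\Lambda(ix)|$ has a strictly negative derivative with respect to $x^2$. Laplace's method yields
$$I_n:=\frac1{2\pi}\int_{-\lambda}^{\lambda}R(ix)\,dx,\qquad|I_n|\asymp n^{-1/2}|\Lambda(0)|^n,\qquad-\frac{R_+(s)}{I_n}\to\frac1s, \tag{A.3}$$
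uniformly on $|s|\ge\lambda'$. The strict inequalities used here persist for $\Delta$ in a complex neighborhood of $[\Delta_0,D']$, and the saddle remains at $x=0$. So (A.3) holds uniformly in that neighborhood. By Cauchy's formula, its limit can be differentiated in both $s$ and $\Delta$.

*The polynomials.* Set
$$S_k(s)=\frac{(-1)^k}{(k-1)!\,I_n}\,R_+^{(k-1)}(s),$$
$$P_k(y,\Delta)=S_k\Big(\frac1{M(y,\Delta)}\Big),\qquad P_k(y,-\Delta)=(-1)^kP_k(-y,\Delta).$$
The only pole of $S_k$ on the Riemann sphere is at $s=a$, and it has order at most $b$. This point corresponds to $y=\infty$. Hence $P_k$ is a real polynomial of degree at most $b$.

By (A.3), $S_k(s)\to s^{-k}$ uniformly on a neighborhood of $\{|s|\ge1\}$. For real $\Delta$, the map $M(\cdot,\Delta)$ preserves the unit disc. Property 1 follows for $\varrho$ sufficiently close to one.

For property 2, put $s=\coth\{(\tau+\Delta/2)/2\}$, which is real with $1\le|s|\le\infty$. By (A.1), the difference to be bounded is
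$$S_k(s)-(-1)^kS_k(-s)=\frac{(-1)^k}{(k-1)!\,I_n}\,\frac{d^{k-1}}{ds^{k-1}}\{R(s)-R(\infty)\}.$$
On this range of $s$, the function $X$ takes values in $[-1,1]$ and has bounded derivatives. Markov's inequality for polynomials gives $|T_n^{(l)}|\le n^{2l}$ on $[-1,1]$. By (A.3), the difference is at most
$$Cb^{2k-2}\sqrt b\,\tanh^{2b}(\Delta/8)\le Cb^{2k-2}\varepsilon_b$$
for $\Delta_0\le\Delta\le D$. Exchanging the two terms covers negative $\Delta$. □

# Bibliography

[S] The source dissertation, on fixed-effect working models of increasing dimension fitted to data from mixed-effect models; especially Sections 2.3, 3.3 and 3.5.

[1] M. Arellano and S. Bonhomme. Robust priors in nonlinear panel data models. *Econometrica* 77, 2009.

[2] N. Aronszajn and W. F. Donoghue. On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Analyse Math.* 5, 1956.

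[3] P. J. Bickel. On adaptive estimation. *Ann. Statist.* 10, 1982.

[4] S. M. Butler and T. A. Louis. Consistency of maximum likelihood estimators in general random effects models for binary data. *Ann. Statist.* 25, 1997.

[5] V. Chernozhukov, I. Fernández-Val, J. Hahn and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica* 81, 2013.

[6] L. Davezies, X. D'Haultfœuille and L. Laage. Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

[7] G. Dhaene and M. Weidner. Approximate functional differencing. *SERIEs* 14, 2023.

[8] W. F. Donoghue. *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[9] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[10] D. A. Follmann and D. Lambert. Identifiability of finite mixtures of logistic regression models. *J. Statist. Plann. Inference* 27, 1991.

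[11] P. J. Heagerty and B. F. Kurland. Misspecified maximum likelihood estimates and generalised linear mixed models. *Biometrika* 88, 2001.

[12] B. E. Honoré and J. L. Powell. Pairwise difference estimators of censored and truncated regression models. *J. Econometrics* 64, 1994.

[13] M. G. Krein and A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. American Mathematical Society, 1977.

[14] C. E. McCulloch and J. M. Neuhaus. Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. *Statist. Sci.* 26, 2011.

[15] J. M. Neuhaus, J. D. Kalbfleisch and W. W. Hauck. A comparison of cluster-specific and population-averaged approaches for analyzing correlated binary data. *Internat. Statist. Rev.* 59, 1991.

[16] W. K. Newey. Adaptive estimation of regression models via moment restrictions. *J. Econometrics* 38, 1988.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.

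[18] Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika* 90, 2003.

[19] S. L. Zeger, K.-Y. Liang and P. S. Albert. Models for longitudinal data: a generalized estimating equation approach. *Biometrics* 44, 1988.
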